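# Forgetful Consensus: A Little Learning Is a Dangerous Thing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymous agents on a dynamic network can reach consensus in polynomial time if each remembers the largest degree it has ever had. This is the principle of the MaxWeight and MaxMetropolis algorithms of Charron-Bost and Lambein-Monette. We ask how long that memory must last, and let each agent remember only its last $W$ degrees. The network has $n$ agents, with $n$ large, and is bidirectional and connected in every round.

For MaxWeight, we determine the worst-case convergence time for every $W\ge2$, up to constants in front and in the exponent. At fixed precision it is $(W\log n)^{\Theta(n)}$ for $W\le n$, and $n^3(1+n^2/W)^{\Theta(n)}$ for $W>n$. Memory thus does harm before it helps: every window from $2$ to $n^2/\log n$ is asymptotically slower than the memoryless EqualNeighbor rule, and the time is polynomial exactly when $W=\Omega(n^3/\log n)$. For MaxMetropolis, we find a threshold at $W=\Theta(n^4\log n)$, below which the estimates can diverge. Taking $W=\infty$ gives the exact orders of the two original algorithms at fixed precision: $n^3$ and $n^4\log n$.

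## 1 Introduction

### 1.1 Forgetting in networked systems

Agents in a changing network must decide how much of its past to take into account. Consider $n$ anonymous agents, each with a real input $\mu_i$ and an estimate $x_i(t)$ that it revises in synchronized rounds. They achieve *consensus* if the estimates converge to a common limit in the range of the inputs, and *average consensus* if this limit is the mean input.

The EqualNeighbor rule ignores the past: each agent averages the estimates it receives. It can take exponential time when the links change [12]. Charron-Bost and Lambein-Monette [3, 4] avoid this by having each agent divide its corrections by the largest degree it has ever had. They bound the time for their MaxWeight and MaxMetropolis algorithms to reach relative precision $\varepsilon$ by $O(n^4\log(n/\varepsilon))$.

This remedy never wears off. An agent that spends one round in a crowd takes small steps forever. The obvious repair is to take the largest degree over a *window* of the last $W$ rounds. For MaxWeight, this interpolates between EqualNeighbor ($W=1$) and the original algorithm ($W=\infty$), and one might expect performance to improve steadily with $W$. We show that it does not.

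### 1.2 Contribution

Our main result, Theorem 3, gives the worst-case convergence time of MaxWeight for every window $W\ge2$, over networks that are bidirectional and connected in each round. At fixed precision and for large $n$, the picture is as follows, up to constant factors.

| Window | Worst-case time |
|---|---|
| $W=1$ (upper bound, for comparison) | $(\log\log n)^{O(n)}$ |
| $2\le W\le n$ | $(W\log n)^{\Theta(n)}$ |
| $n<W<\infty$ | $n^3(1+n^2/W)^{\Theta(n)}$ |
| $W=\infty$ | $n^3$ |

Remembering a single past round is therefore worse than remembering nothing. A window of length $n$ gives $n^{\Theta(n)}$, the order of the trivial bound for all convex rules whose positive weights are at least $1/n$.

For MaxMetropolis, forgetting can destroy convergence itself. Theorem 14 shows that the estimates can diverge when $W\le n^4\log n/100$. When $W\ge4n^4\log n$, the convergence time is $\Theta(n^4\log n+n^3\log(1/\varepsilon))$.

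Our upper bounds for MaxWeight follow the logarithms of the estimates. The lower bounds exploit the fact that an agent which remembers a large degree can pull its neighbors while hardly moving itself. Once it forgets, it can be moved back cheaply and used again.

### 1.3 Related works

Over fixed graphs, the worst-case spectral gap of EqualNeighbor has order $n^{-3}$, by a result of Landau and Odlyzko [10]. The resulting $O(n^3\log(n/\varepsilon))$ bound extends to dynamic graphs with constant degrees [5, 12]. With varying degrees there is a $2^{\Omega(n)}$ lower bound, due to Cao, Spielman and Morse and proved in [12], which also records the general upper bound $O(n^n\log(1/\varepsilon))$. Avin, Koucký and Lotker [1] obtain an exponential bound for random walks from a star with a rotating center. We borrow their rotating center, and the use of two mirrored copies from [12].

For reversible chains that share a stationary distribution, sharp polynomial bounds are known [14, 15]. Varying stationary measures have been studied under stability [13] or monotonicity [6, 11] assumptions. Charron-Bost [2] bounds the convergence rate in terms of the largest one-round change of the Perron vector. These hypotheses do not capture a finite window, under which the stationary measure can rise and fall by a factor of order $n$, again and again.

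The closest work is [3, 4], which treats $W=\infty$. We improve its MaxWeight bound to the optimal order and show that its MaxMetropolis bound is tight at fixed precision. Our convergence proof for MaxMetropolis is the argument of [3], applied window by window. Our lower bounds concern these rules rather than the consensus problem: with history trees and polynomial memory, Di Luna and Viglietta compute averages in $O(n)$ rounds [7], or in $O(n^3)$ rounds with short messages [8].

Section 2 fixes the notation and the model, and Section 3 defines the rules. Sections 4 and 5 treat MaxWeight and MaxMetropolis, and Section 6 discusses the results.

## 2 Preliminaries

### 2.1 Mathematical toolbox

Logarithms are natural, $\operatorname{diam}\boldsymbol x=\max_i x_i-\min_i x_i$, and $|S|$ denotes the Lebesgue measure of a set $S\subseteq\mathbb R$. Throughout, $0<\varepsilon\le1/2$ and $n$ exceeds a sufficiently large absolute constant.

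Let $V:\mathbb R\to[0,M]$ be nonincreasing and left-continuous, and let $\lambda>0$. The *envelope* of $V$ is
$$(\mathrm E_\lambda V)(h)=\max_{a\le h}\,\bigl[V(a)-\lambda(h-a)\bigr].$$
The maximum exists by upper semicontinuity, and we call any maximizer an *anchor* of $h$. The next statement is a form of Riesz's rising sun lemma.

**Lemma 1.** *The function $\mathrm E_\lambda V$ is nonincreasing and $\lambda$-Lipschitz, with values in $[0,M]$. Every anchor $a$ satisfies $V(a-s)-V(a)\le\lambda s$ for all $s\ge0$. The points that are not their own anchor form a set of measure at most $M/\lambda$.*

*Proof.* The first two claims follow from the definition. If $h$ has an anchor $a<h$, the envelope drops by $\lambda(h-a)$ over $[a,h]$, so it has slope $-\lambda$ there. Its total variation is at most $M$. ∎

### 2.2 Computing model

We use the model of [3]. In round $t=1,2,\dots$, each agent broadcasts a message, receives those of its neighbors in a graph $\mathbb G(t)$, and updates its state. "Time $t$" is the end of round $t$, and $\boldsymbol x(0)=\boldsymbol\mu$.

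**Assumption.** *Every graph $\mathbb G(t)$ is undirected and connected, with a self-loop at each vertex.*

The neighborhood $\mathcal N_i(t)$ thus contains $i$, and the degree $d_i(t)$ is its cardinality, between $2$ and $n$. Self-loops are implicit in our constructions.

The *convergence time* of a rule is the least $T$ such that $\operatorname{diam}\boldsymbol x(t)\le\varepsilon\operatorname{diam}\boldsymbol\mu$ for all $t\ge T$, all inputs, and all such sequences of graphs on $n$ agents. Our rules are deterministic, so a lower bound may choose each graph according to the current estimates.

## 3 Update rules with a sliding window

Fix $W\in\{1,2,\dots,\infty\}$. The *capacity* of agent $i$ is
$$q_i(0)=2,\qquad q_i(t)=\max\{d_i(s): s\ge1,\ t-W<s\le t\}.$$
The MaxWeight rule with window $W$ is
$$x_i(t)=x_i(t-1)+\sum_{j\in\mathcal N_i(t)}\frac{x_j(t-1)-x_i(t-1)}{q_i(t)},\tag{1}$$
and the MaxMetropolis rule with window $W$ is
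$$x_i(t)=x_i(t-1)+\sum_{j\in\mathcal N_i(t)}\frac{x_j(t-1)-x_i(t-1)}{\max(q_i(t-1),q_j(t-1))}.\tag{2}$$
Both can be implemented locally: an agent stores its recent degrees and broadcasts its estimate, along with its capacity for (2). Both commute with affine changes of the inputs. We write $T_W(n,\varepsilon)$ for the convergence time of (1).

Rule (1) is convex. Its matrix $\boldsymbol A(t)$ is stochastic, and the numbers $q_i(t)A_{ij}(t)$ are symmetric in $i,j$ and at least $1$ when $j\in\mathcal N_i(t)$. Rule (2) preserves the average but need not be convex.

**Lemma 2.** *Over any $W$ consecutive rounds, the intervals $(q_i(t-1),q_i(t)]$ for the rounds in which $q_i$ increases are disjoint subintervals of $(2,n]$.*

*Proof.* If $q_i$ increases in round $t$, then $q_i(t)=d_i(t)$, so $q_i(s)\ge q_i(t)$ for $t\le s<t+W$. ∎

## 4 Forgetting in the MaxWeight algorithm

Define
$$B=B(n,W)=\begin{cases}W\log n&\text{if }2\le W\le n,\\ 1+n^2/W&\text{if }n<W\le\infty.\end{cases}$$

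**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $n$, all $2\le W\le\infty$ and all $0<\varepsilon\le1/2$,*
$$c_1\,n^3B^{c_1n}\log(1/\varepsilon)\ \le\ T_W(n,\varepsilon)\ \le\ c_2\,n^3B^{c_2n}\log(1/\varepsilon).$$

To compare with EqualNeighbor we need the following bound, which we do not claim is tight.

**Proposition 4.** $T_1(n,\varepsilon)\le(\log\log n)^{O(n)}\log(1/\varepsilon)$.

The two statements immediately give the following.

**Corollary 5.** *Fix $\varepsilon$, and let $W=W(n)\ge2$.*

1. *If $W\le n^2/\log n$, then $T_W/T_1\ge(\log n)^{\Omega(n)}$.*
2. *$T_W$ is polynomially bounded in $n$ if and only if $W=\Omega(n^3/\log n)$.*
3. *$T_W=\Theta(n^3)$ if and only if $W=\Omega(n^3)$.*

### 4.1 Technical preliminaries

#### 4.1.1 Heights

When the estimates are positive, we call $y_i=\log x_i$ the *height* of agent $i$. For a single round, primes denote values at its end. We set
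$$N(h)=\#\{i:y_i\ge h\},\qquad \operatorname{cr}(h)=\#\{i:y_i<h\le y_i'\},\qquad J=\{h:\operatorname{cr}(h)>0\}.$$
Thus $J$ is the set of levels crossed upward. We abbreviate $\Lambda=\log n$ and $\ell=\log(1+2\Lambda)$.

**Lemma 6.** *In any round of (1) with positive estimates, the following hold.*

*(a) If $j\in\mathcal N_i$, then $y_i'\ge y_j-\log q_i\ge y_j-\Lambda$.*

*(b) If $y_i\ge h$ and $i$ has at most $k$ neighbors below $h$, then $y_i'\ge h-\log(1+k)$. When $W=1$, the hypothesis $y_i\ge h$ can be weakened to $y_j\ge h$ for some $j\in\mathcal N_i$.*

*(c) Let $U=\mathrm E_\lambda N$ with $\lambda\le1$, and let $a$ be an anchor of $h$. Then*
$$U'(h)\ge U(h)+\tfrac12\operatorname{cr}(a)-\lambda\ell.$$

*Proof.* Part (a) holds because $A_{ij}\ge1/q_i$. For (b), if exactly $k'\le k$ neighbors lie below $h$, their total weight is $k'/q_i\le k'/(k'+1)$.

For (c), the definition of the envelope gives, for every $\delta\ge0$,
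$$U'(h)\ge U(h)+N'(a-\delta)-N(a)-\lambda\delta.$$
Let $k$ count the agents below $a$ that have a neighbor of height at least $a$. By convexity, $k\ge\operatorname{cr}(a)$. If $k\ge2\Lambda$, take $\delta=\Lambda$; by (a), the gain is at least $k-\Lambda\ge k/2$. Otherwise take $\delta=\ell$; by (b), the gain is at least $\operatorname{cr}(a)-\lambda\ell$. ∎

#### 4.1.2 Stalls

An $(L,\tau)$-*stall* is a stretch of $\tau$ consecutive rounds of some execution, renumbered $1,\dots,\tau$, such that at times $0,\dots,\tau$ all heights lie in $[0,L]$ and have diameter greater than $L/2$.

**Lemma 7.** *If there is no $(L,\tau)$-stall, then $T_W(n,\varepsilon)\le\tau\lceil2e^{L/2}\log(1/\varepsilon)\rceil$.*

*Proof.* At any time before exact agreement, normalize the estimates affinely to have minimum $1$ and maximum $e^L$. The ranges of the heights are nested, so $\tau$ rounds later their diameter is at most $L/2$. The estimates then have diameter at most
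$$e^L(1-e^{-L/2})=\frac{e^L-1}{1+e^{-L/2}}.$$
Iterate, using $\log(1+z)\ge z/2$ on $[0,1]$. ∎

In a stall, let $H=(\min_i y_i(\tau),\max_i y_i(\tau)]$, so that $|H|>L/2$. By connectivity, for every $h\in H$ and every round $t$, some edge $ij$ of $\mathbb G(t)$ satisfies
$$y_i(t-1)<h\le y_j(t-1).\tag{3}$$

#### 4.1.3 Gadgets

A *gadget* consists of a source $o$, whose estimate is held at $1$, and fewer than $n/2$ agents that follow (1). It runs in *epochs*. Each epoch plays the same sequence of $\tau$ connected graphs, after which the agents other than $o$ permute their roles. A *profile* $F$ assigns a nonnegative number to each role.

**Lemma 8.** *Let $\min F\le1/4$ and $0<\eta\le1/8$. Suppose that every epoch, if started from $\boldsymbol x=F$, ends with $\boldsymbol x\le\eta+(1-\eta)F$ in terms of the new roles. Then $T_W(n,\varepsilon)\ge\tau\log(1/\varepsilon)/(8\eta)$.*

*Proof.* An epoch acts on $1-\boldsymbol x$ by an order-preserving linear map. Starting from $\boldsymbol x=0$, we therefore have $1-\boldsymbol x\ge(1-\eta)^k(1-F)$ after $k$ epochs.

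Glue two copies of the gadget at $o$, with inputs $0$ in one copy and $2$ in the other. Give $o$ input $1$, and attach the remaining agents to $o$ with input $1$. By the symmetry $x\mapsto2-x$, agent $o$ stays at $1$ while following (1). For $k=\lfloor\log(1/\varepsilon)/(4\eta)\rfloor\ge\log(1/\varepsilon)/(8\eta)$, the relative diameter after $k$ epochs is at least $\frac34(1-\eta)^k\ge\frac34\sqrt\varepsilon>\varepsilon$. ∎

### 4.2 Upper bounds

For long windows, we use the fact that averaging raises the capacity-weighted sum of the heights. Only changes of capacity can offset this.

**Proposition 9.** *For every $W$, $T_W(n,\varepsilon)=O\bigl(n^3(1+n^2/W)^{16n}\log(1/\varepsilon)\bigr)$.*

*Proof.* Consider an $(L,\tau)$-stall with $\tau=n^3$, and let
$$u_i(t)=\max_{j\in\mathcal N_i(t)}y_j(t-1)-y_i(t)\ge0.$$
By (3), the $n$ intervals $(y_i(t-1),\,y_i(t)+u_i(t)]$ cover $H$. Summing over rounds gives $\sum_{i,t}u_i(t)\ge\tau L/2-nL\ge\tau L/4$. The mean of the $u_i(t)$ is thus at least $u:=L/(4n)$.

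Let $\chi(z)=e^z-1-z$, a nonnegative convex function. We have $\sum_jA_{ij}(t)e^{y_j(t-1)-y_i(t)}=1$. Together with the symmetry of $q_iA_{ij}$, this gives
$$\sum_iq_i(t)\bigl(y_i(t)-y_i(t-1)\bigr)=\sum_{i,j}q_i(t)A_{ij}(t)\,\chi\bigl(y_j(t-1)-y_i(t)\bigr)\ge\sum_i\chi(u_i(t)).$$
Sum over $t$. By Jensen's inequality, the right side totals at least $n\tau\chi(u)$. On the left, summation by parts against $L-y_i(t)\in[0,L]$ and Lemma 2 give at most
$$L\sum_i\Bigl(q_i(1)+\sum_{t=2}^\tau\bigl(q_i(t)-q_i(t-1)\bigr)_+\Bigr)\le n^2L\,(2+\tau/W).$$
Hence $\chi(u)/u\le8/n+4n^2/W$. Comparing power series shows that $\chi(u)/u\ge e^{u/2}-1$, so
$$L\le8n\log(1+8/n+4n^2/W)\le64+32n\log(1+n^2/W).$$
Apply Lemma 7 with $L=65+32n\log(1+n^2/W)$. ∎

For short windows, we show that a constant fraction of the levels is crossed upward in a typical round. Lemma 6(c) then prevents a stall from lasting.

**Proposition 10.** *For every finite $W$, $T_W(n,\varepsilon)\le(W\log n)^{O(n)}\log(1/\varepsilon)$.*

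*Proof.* Set
$$D=W\Lambda^2,\quad Q=WD,\quad \lambda=\frac1{32\ell},\quad L=8n\Bigl(\log Q+7+\frac1\lambda\Bigr),\quad \tau=\lceil L\rceil+2W.$$
Since $L=O(n\log(W\log n))$, it suffices to rule out an $(L,\tau)$-stall. Suppose there is one, and write $J_t$ for the set $J$ of round $t$.

We first bound $\sum_{t=W}^\tau|H\setminus J_t|$. Let $h\in H\setminus J_t$, and take $i$ as in (3). This agent does not cross $h$, so Lemma 6(a) gives
$$y_i(t)<h\le y_i(t)+\log q_i(t).$$
We distinguish three cases.

*Case 1: $q_i(t)\le Q$.* Such pairs $(t,h)$ contribute at most $n\tau\log Q$.

*Case 2: $y_i(s)<y_i(t)-D$ for some $s\in[t-W,t]$.* An agent descends by at most $\Lambda$ per round, so its ascents total at most $\tau\Lambda+L\le2\tau\Lambda$. Each round belongs to at most $W$ windows. For a given agent, this case therefore occurs for at most $2W\tau\Lambda/D=2\tau/\Lambda$ values of $t$. Each occurrence accounts for measure at most $\Lambda$, for a total of $2n\tau$.

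*Case 3: neither holds.* Then $d_i(s)>Q$ in some round $s\in(t-W,t]$. By Lemma 6(a), every $k\in\mathcal N_i(s)$ satisfies
$$y_k(s)\ge y_i(s-1)-\Lambda\ge y_i(t)-D-\Lambda\ge h-3D,$$
$$y_k(s-1)\le y_i(s)+\Lambda\le y_i(t)+W\Lambda<h+D.$$
So $h$ lies in more than $Q$ of the $n$ intervals $(y_k(s-1)-D,\,y_k(s)+3D]$. Summed over all agents and rounds, the lengths of these intervals telescope to at most $4Dn\tau+nL\le5Dn\tau$. Each $s$ serves at most $W$ values of $t$, so by Markov's inequality this case contributes at most $5WDn\tau/Q=5n\tau$.

There are at least $\tau/2$ rounds with $t\ge W$, and $|H|>L/2$. It follows that
$$\sum_{t=1}^\tau|J_t|\ge\frac{\tau L}4-n\tau(\log Q+7)=\frac{\tau L}8+\frac{n\tau}\lambda.$$

Now let $U=\mathrm E_\lambda N$. In each round, the levels that are not their own anchor have measure at most $n/\lambda$. Integrating Lemma 6(c) over $[0,L]$ and summing over rounds, we obtain
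$$nL\ \ge\ \frac12\sum_{t=1}^\tau\Bigl(|J_t|-\frac n\lambda\Bigr)-\frac{\tau L}{32}\ \ge\ \frac{\tau L}{32}.$$
This contradicts $\tau\ge L>32n$. ∎

### 4.3 Lower bounds

We start with the classical example for fixed graphs [10].

**Lemma 11.** *For every $W$, $T_W(n,\varepsilon)=\Omega(n^3\log(1/\varepsilon))$.*

*Proof.* On a fixed graph, (1) is EqualNeighbor. Join two cliques of size $\lfloor n/3\rfloor$ by a path through the other agents, and consider the vector that is $\pm1$ on the cliques and linear along the path. In the degree-weighted inner product, it is orthogonal to the constants and has squared norm $\Omega(n^2)$. Its squared differences across edges sum to $O(1/n)$. Hence some nonconstant eigenvector has eigenvalue $1-O(n^{-3})$; use it as the input. ∎

In the next two constructions, it helps to read an estimate as a temperature and $q_i$ as a heat capacity. Each gadget stays connected to the source while keeping some of its agents very cold.

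#### 4.3.1 Short windows

A *coolant* agent acquires a large capacity among cold agents. It then meets a much smaller group of warm agents in each successive round. Its previous degree always far exceeds its current one, so it stays cold for many rounds. The coolants chill small *teams*, which in turn chill a large *payload*.

**Proposition 12.** *If $2\le W\le(\log n)^{1/3}$, then $T_W(n,\varepsilon)\ge\frac18WB^{\Omega(n)}\log(1/\varepsilon)$.*

*Proof.* Set
$$a=\lfloor(\log n)^{1/9}\rfloor,\quad b=a^4,\quad M=a^{3b},\quad R=a/3,\quad k=\lfloor n/20\rfloor,\quad \theta_t=R^{-t}.$$
Then $W\le b$, $aW\le M$ and $M^{b+1}=n^{o(1)}$.

The gadget has a payload $P$ of $4k$ agents with $F=1$, and $4k$ *cold* agents with $F=0$. The two sets exchange roles after each epoch. Choose disjoint sets $D_0,\dots,D_b$, where $D_i$ has $M^{b+1-i}$ members, with $D_0$ among the cold agents and the others inside $P$. Among the remaining cold agents, choose disjointly:

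- $k+W$ hubs;
- coolants $c_s$, for $1-b\le s<k$;
- $2W$ teams $K_j$ of $a$ agents each, indexed modulo $2W$.

Number the rounds of an epoch $t=1-W,\dots,k$. The edges are as follows.

1. In every round, a hub not yet used in this epoch is adjacent to everyone, including $o$.
2. In round $\max(s,0)$, coolant $c_s$ is adjacent to all of $D_0$.
3. In round $t\ge1$, the coolants $c_{t-1},\dots,c_{t-b}$ are *active*, and $c_{t-i}$ is adjacent to all of $D_i$.
4. In round $t\ge1$, team $K_t$ *works*: it is completely joined to $P$. Teams $K_{t+1},\dots,K_{t+W}$ are *cooled*: they are completely joined to the active coolants.

Start from $\boldsymbol x=F$, so that all estimates stay in $[0,1]$. Each hub sends $0$ in its round. The set $D_0$ stays at $0$, each coolant stays at $0$ until it becomes active, and the teams are at $0$ at time $0$.

In rounds $t\ge1$, no window reaches into the previous epoch, and the capacities are as follows.

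- A payload agent has nondecreasing degree during the epoch, so its capacity equals its degree, $a+2$ or $a+3$.
- A member of a cooled team has not worked within its window, so its capacity equals its degree, $b+2$.
- Since $W\ge2$, the active coolant $c_{t-i}$ has capacity at least its degree in round $t-1$, which is at least $M\cdot\#D_i$.

We prove the following bounds at time $t$ by induction on $t=0,\dots,k$. They are clear for $t=0$.

(i) Payload agents are at most $\theta_t$.

(ii) All team members are at most $\theta_{t-2W}$, and those of $K_{t+1}$ are at most $\theta_t/a$.

(iii) If $t<k$, the coolants active in round $t+1$ are at most $\theta_t/b$.

For (i), a payload agent averages its own estimate, those of $K_t$, that of the hub, and that of at most one coolant. The result is at most $3\theta_{t-1}/a=\theta_t$.

For (ii), if a team has not yet worked, then $t<2W$ and the first bound is trivial. Otherwise it last worked in a round $s>t-2W$, and ended that round at most $\theta_{s-1}\le\theta_{t-2W}$. Since then it has met only hubs and coolants, which obey the same bound.

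Next, let $z(r)=x(r)/\theta_r$ for a member of $K_{t+1}$. This team is cooled in all rounds $r\ge1$ with $t-W<r\le t$, and in each of them $z(r)\le(R/b)(z(r-1)+1)$. Start from $z(t-W)\le R^{2W}$, or from $z(0)=0$ if $t<W$. In both cases,
$$z(t)\le(R^3/b)^W+2R/b\le1/a.$$

For (iii), consider the active coolant $c_{r-i}$ in a round $r\le t$. Apart from itself and the hub, it has at most $\#D_i+aW\le2\#D_i$ neighbors, all at most $\theta_{r-1-2W}$. It therefore gains at most $2\theta_{r-1-2W}/M$. A coolant active in round $t+1$ has been active only in rounds $r>t+1-b$, so its estimate is at most
$$2b\,\theta_{t-b-2W}/M\le2b\,27^{-b}\,\theta_t\le\theta_t/b.$$

This completes the induction. The epoch ends with the payload at most $\eta=R^{-k}$ and all other agents at most $1$, so Lemma 8 applies. Finally, $R=B^{\Omega(1)}$ because $B\le(\log n)^{4/3}$. ∎

#### 4.3.2 Longer windows

The second gadget is a comb. Its spine has large capacities and insulates the far end from the source. Its teeth have small capacities and are cooled by sliding along the spine. When the spine forgets its degrees, spine and teeth exchange roles.

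**Proposition 13.** *If $(\log n)^{1/3}<W<\infty$, then either $B^n=O(1)$ or $T_W(n,\varepsilon)\ge\frac18WB^{\Omega(n)}\log(1/\varepsilon)$.*

*Proof.* Set
$$k=\lfloor n/4\rfloor,\quad m=\bigl\lfloor\min(W^{2/3},k/10)\bigr\rfloor,\quad \beta=\min\Bigl(\frac{m^2}{4W},\,m^{1/3}\Bigr),\quad \sigma=1+\beta,$$
and $s=\lceil\log_{4/3}(\sigma+1)\rceil$. Since $m$ tends to infinity with $n$, we have $1+5ms\le W$ and $20\sigma(\sigma+1)\le m/4$.

We claim that $\log\sigma=\Omega(\log B)$. If $W^{2/3}\le k/10$, then $\beta=m^{1/3}$ and $B\le W^4$. Otherwise $m=\Theta(n)$, $W>n$ and $\beta=\Omega(\min(n^2/W,n^{1/3}))$. The claim follows in both cases. The inequality $\sigma^{m/2}<2$ can hold only in the second case, where it gives $B^n=O(1)$. We may thus assume $\sigma^{m/2}\ge2$.

*The gadget.* It has a spine $v_1,\dots,v_k$ and teeth $w_1,\dots,w_{k-3m}$, with
$$F(v_i)=\sigma^{-i},\qquad F(w_i)=\sigma^{2m-i}.$$
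Write $v_p=o$ for $p\le0$. An epoch has $W$ rounds. Every round contains the path $o,v_1,\dots,v_k$ and the edges $w_iv_{i+j}$, for a common offset $j$.

In round $1$, the offset is $-2m$, and we add all edges $v_iv_{i'}$ with $i,i'\ge1$ and $|i-i'|\le m$. In rounds $2,\,2+s,\,2+2s,\dots$, the offset increases by one, until it reaches $3m$. After the epoch, $v_i$ and $w_i$ exchange roles for $i\le k-3m$.

Spine agents have capacity at least $m$ throughout the epoch. Teeth have capacity at most $4$, since the first round of the previous epoch has left their window.

*An invariant.* Let $g(p)=\sigma^{-p}+\sigma^{p-2k-1}$. Then $g(k+1)=g(k)$, and for $p\le k$,
$$\sigma^{-p}\le g(p)\le\sigma^{-p}+\sigma^{-k},\qquad g(p-1)\le\sigma g(p),\qquad g(p-1)-2g(p)+g(p+1)=\frac{\beta^2}\sigma g(p).$$
We construct $\phi_t\ge1$ and $e_t\ge0$ such that, at time $t$, each $v_p$ is at most $\phi_tg(p)$, and each tooth at position $p=i+j$ is at most $(1+e_t)\phi_tg(p)$. The first bound is automatic for $p\le0$. By convexity, we may take $\phi_1=\sigma^m$ and $e_1=0$.

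For $t\ge2$, put $\hat e_t=\sigma(1+e_{t-1})-1$ if the offset increases in round $t$, and $\hat e_t=e_{t-1}$ otherwise. The tooth at position $p$ in round $t$ starts that round at most $(1+\hat e_t)\phi_{t-1}g(p)$. Substituting these bounds in the monotone rule (1), and using the capacities above, we may take
$$e_t=\tfrac34\hat e_t,\qquad \phi_t=\phi_{t-1}\Bigl(1+\frac{\beta^2/\sigma+\hat e_t}m\Bigr).$$

If $e_{t-1}\le\beta$ before an increase of the offset, then $\hat e_t\le\beta(\sigma+1)$, and $s$ rounds bring this back to at most $\beta$. There are $5m$ increases, so $e_W\le\beta$ and $\sum_t\hat e_t\le20m\beta(\sigma+1)$. Consequently,
$$\log\frac{\phi_W}{\phi_1}\le\frac\beta\sigma\Bigl(\frac{W\beta}m+20\sigma(\sigma+1)\Bigr)\le\frac m2\cdot\frac\beta\sigma\le\frac m2\log\sigma,$$
and $\phi_W\le\sigma^{3m/2}$.

*The end of the epoch.* Let $\eta=\sigma^{5m-k}\le\sigma^{-k/2}\le1/8$. Using $\sigma^{m/2}\ge2$, we find:

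- for $i\le k-3m$, agent $v_i$ is at most $\sigma^{3m/2}g(i)\le\frac12\sigma^{2m-i}+\eta$;
- for $i>k-3m$, agent $v_i$ is at most $2\sigma^{9m/2-k}\le\eta$;
- agent $w_i$ is at most $\sigma^{1+3m/2}g(i+3m)\le\frac12\sigma^{-i}+\eta$.

In the new roles, $\boldsymbol x\le F/2+\eta$. Since $\min F=\sigma^{-k}\le1/4$, Lemma 8 applies, with $1/\eta\ge\sigma^{k/2}=B^{\Omega(n)}$. ∎

### 4.4 Proof of the theorem

The upper bound is Proposition 10 for $W\le n$, and Proposition 9 for $W>n$.

If $B^n=O(1)$, which includes $W=\infty$, the lower bound is Lemma 11. Otherwise, Propositions 12 and 13 give $T_W\ge\frac18WB^{cn}\log(1/\varepsilon)$ for an absolute constant $c>0$. It remains to check that $n^3/W=O(B^{cn/2})$. This is clear if $B\ge2$. If $B<2$, then $n^2/W<1$, and $n^3/W\le2n\log B=O(B^{cn/2})$. ∎

### 4.5 Comparison with EqualNeighbor

Without memory, an agent can resist a warm neighbor only by having many cold neighbors in the same round. It then pulls those neighbors up, and we add terms to the potential to record this.

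*Proof of Proposition 4.* Set
$$\gamma=\frac1{64\ell},\qquad \lambda=\frac1{32\log((\ell+2)/\gamma)},\qquad L=\frac{24n}\lambda=O(n\log\log\log n).$$
Consider a round of an $(L,\tau)$-stall with $W=1$, and define
$$U=\mathrm E_1N,\qquad V(h)=N(h)+\gamma U(h-\Lambda)+\gamma U(h-3\Lambda),\qquad \Psi=\mathrm E_\lambda V.$$
Then $0\le\Psi\le2n$. The levels that are not their own anchor for $\Psi$ form a set $Z$ with $|Z|\le2n/\lambda=L/12$.

*Step 1: if $a$ is an anchor of $h$ for $\Psi$, then*
$$\Psi'(h)\ge\Psi(h)+\min(1,\operatorname{cr}(a))-\tfrac1{16}.\tag{4}$$
Call $a-y_i$ the *depth* of agent $i$. Since $V-N$ is nonincreasing, Lemma 1 shows that at most $\lambda s$ agents have depth in $(0,s]$.

For $D\in\{\Lambda,3\Lambda\}$, let $a-D-s$ be an anchor of $a-D$ for $U$. Then $s\le N(a-D-s)-N(a-D)\le\lambda(D+s)$, so $s\le D$. Call an agent a *jumper* if, for one of these two values of $D$, it moves from depth greater than $2D$ to depth at most $D$. Let $X$ be the number of jumpers. Each jumper crosses one of the two anchors. Lemma 6(c) and the monotonicity of $U'$ thus give, for every $\delta\ge0$,
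$$\Psi'(h)\ge\Psi(h)+\bigl[N'(a-\delta)-N(a)-\lambda\delta\bigr]+\gamma X/2-2\gamma\ell.\tag{5}$$

Let $k$ count the non-jumpers below $a$ that have a neighbor of height at least $a$. If $k<\ell+1$, take $\delta=\log(1+k+X)$. By Lemma 6(b), the bracket in (5) is at least
$$\operatorname{cr}(a)-\lambda\log(\ell+2)-\lambda\log(1+X).$$

Suppose instead that $k\ge\ell+1$. These $k$ agents end at depth at most $\Lambda$, so they started at depth at most $2\Lambda$. The neighbors of any agent of depth at most $2\Lambda$ end at depth at most $3\Lambda$, so they are jumpers or started at depth at most $6\Lambda$. Such an agent thus has at most $X+6\lambda\Lambda\le X+\Lambda$ neighbors below $a$. Take $\delta=\log(1+\Lambda+X)$. By the last sentence of Lemma 6(b), the bracket is at least
$$k-\lambda\delta\ge1-\lambda\log(1+X).$$

In both cases, (4) follows from (5) and $\log(1+X)\le\log(1/\gamma)+\gamma X$.

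*Step 2: $|J\setminus Z|\ge L/8$.* Let $h\in H\setminus Z$, and measure depths from $h$. By (3), some agent of depth $b>0$ has a neighbor of depth at most $b/4$. Choose one with $b$ maximal. All its neighbors have depth less than $4b$, so at most $4\lambda b\le b/8$ of them have positive depth. By Lemma 6(b), it ends at depth at most $b/4+\log(1+b/8)\le b/2$.

Thus $(h-b,\,h-b/2]\subseteq J$. It follows that doubling each component of $J$ upward covers $H\setminus Z$. Hence $|J|\ge(L/2-|Z|)/2$, and $|J\setminus Z|\ge L/4-\frac32|Z|\ge L/8$.

By the two steps, $\int_0^L\Psi$ increases by at least $L/16$ per round. It stays in $[0,2nL]$, so $\tau\le32n$. Apply Lemma 7 with $\tau=32n+1$. ∎

## 5 Forgetting in the MaxMetropolis algorithm

Rule (2) can overshoot when a degree exceeds the remembered capacity. With $W=\infty$, this happens finitely often. With a finite window, it can recur forever.

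**Theorem 14.** *Let $n$ be sufficiently large.*

1. *If $W\le n^4\log n/100$, some execution of (2) has unbounded estimates.*
2. *If $4n^4\log n\le W\le\infty$, rule (2) solves average consensus, with convergence time $\Theta(n^4\log n+n^3\log(1/\varepsilon))$ for $0<\varepsilon\le1/2$.*

The lower bounds rest on an amplification step. Call an agent *fresh* if its capacity is at most $4$, and let $k=\lfloor n/10\rfloor$.

**Lemma 15.** *Suppose that the estimates are not all equal, all capacities are at most $k+2$, and at least $n/2$ agents are fresh. Then some finite sequence of rounds multiplies the diameter by at least $\sqrt n$. In this sequence, one agent has degree at most $k+2$ and all others have degree at most $4$.*

*Proof.* Normalize affinely, reflecting if necessary, so that $0$ is a median of the fresh estimates, all estimates lie in $[-1,1]$, and some agent $v$ has $x_v=1$. Choose a fresh agent $u\ne v$ with $x_u\ge0$. Arrange all agents on a path that begins with $u,v$ and ends with $2k$ fresh agents of nonpositive estimate. On a path, (2) is convex, because every edge has weight at most $1/2$.

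Let $\omega_t\ge1/(k+2)$ be the weight of the edge $uv$ in round $t$. Play the path until $\sum_t\omega_t$ first exceeds $1/12$, which takes at most $k$ rounds. Since $q_u\le4\le2q_v$, the other edge at $v$ has weight at most $2\omega_t$, and $x_v$ drops by at most $6\omega_t$ in round $t$. Thus $x_v\ge1/2$ at the start of each of these rounds. At the end,
$$x_u\ge\tfrac12\bigl(1-e^{-1/12}\bigr)\ge\tfrac1{30},$$
while the last $k$ agents of the path are still nonpositive.

Now play the path once more, with $u$ also joined to these $k$ agents. The new edges have weight at least $1/4$, so afterwards $x_u\le1-k/120$ and $x_v\ge-1$. The diameter has grown from at most $2$ to at least $k/120-2\ge2\sqrt n$. ∎

*Proof of Theorem 14.* We may assume that the inputs have mean zero, so that $\frac12\operatorname{diam}\boldsymbol x\le\|\boldsymbol x\|_2\le\sqrt n\operatorname{diam}\boldsymbol x$ at all times. The matrix of (2) is $\boldsymbol I-\boldsymbol L(t)$, where $\boldsymbol L(t)$ is a weighted graph Laplacian.

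*Upper bound.* We follow [3]. If no capacity increases in round $t$, the matrix is symmetric and stochastic, with diagonal entries and edge weights at least $1/n$. By Gershgorin's theorem, its eigenvalues are at least $-1+2/n$. A unit vector of mean zero has diameter at least $n^{-1/2}$, so Cauchy–Schwarz along a path gives $\boldsymbol x^{\mathsf T}\boldsymbol L(t)\boldsymbol x\ge n^{-3}$. Such a round therefore multiplies $\|\boldsymbol x\|_2$ by at most $1-n^{-3}$.

In any other round, let $\nu=\max_iq_i(t)/q_i(t-1)>1$. The spectrum of $\boldsymbol L(t)$ lies in $[0,2\nu]$, so the norm is multiplied by at most $2\nu-1\le\nu^2$. By Lemma 2, any $W$ consecutive rounds include at most $n^2$ such rounds, and their factors multiply to at most $(n/2)^{2n}$. For $W\ge4n^4\log n$, we get
$$\frac{\|\boldsymbol x(t)\|_2}{\|\boldsymbol x(0)\|_2}\le\bigl((n/2)^{2n}e^{1/n}\bigr)^{1+t/W}e^{-t/n^3}\le n^{2n}e^{-t/(2n^3)}.$$
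This proves convergence and the upper bound in part 2.

*Lower bounds.* Start from any nonconstant input, and repeat the following cycle. Each cycle begins with all capacities at most $3$.

1. **Amplify.** Apply Lemma 15 $\lfloor n/2\rfloor$ times. Each application costs at most one fresh agent.
2. **Saturate.** Play the complete graph once. All weights are at least $1/(k+2)\ge2/n$, so $\boldsymbol L(t)\succeq2\boldsymbol I$ on vectors of mean zero. The norm does not decrease, and the diameter shrinks by a factor of at most $2\sqrt n\le n$.
3. **Store.** Order the agents by decreasing estimate, and play this fixed path for $W$ rounds. All weights equal $1/n$ in these rounds, and afterwards all capacities are at most $3$.

During storage, the vector $\varphi_p=\cos(\pi(p-\frac12)/n)$ is an eigenvector [9], with eigenvalue
$$1-\frac{2-2\cos(\pi/n)}n\ge e^{-10/n^3}.$$
The inner product $\langle\boldsymbol x,\boldsymbol\varphi\rangle=\sum_{p\le n/2}\varphi_p(x_p-x_{n+1-p})$ starts at least $\frac12\operatorname{diam}\boldsymbol x$, and it never exceeds $n/2$ times the current diameter. The first $j$ rounds of storage thus multiply the diameter by at least $e^{-10j/n^3}/n$.

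For large $n$, we have $\frac12\lfloor n/2\rfloor-2\ge n/5$. If the $j$-th storage round of the whole execution falls in cycle $r$, then at its end
$$\operatorname{diam}\boldsymbol x\ge n^{rn/5}\,e^{-10j/n^3}\operatorname{diam}\boldsymbol\mu.$$
When $W\le n^4\log n/100$, taking $j=rW$ makes the factor at least $n^{rn/10}$, which proves part 1. For any $W$, the factor exceeds $\varepsilon$ as long as $10j<n^3\bigl(\frac n5\log n+\log(1/\varepsilon)\bigr)$. This is the lower bound in part 2. ∎

## 6 Discussion

A sliding window replaces a permanent record by one that the network can raise, exploit and wait out. For MaxWeight, the damage peaks at intermediate windows: those long enough to shield an agent for many rounds, yet short enough to let it be reused often. The cubic bound returns only when the window is itself cubic. MaxMetropolis also needs a window of the order of its own convergence time, and without one it can fail altogether. In both cases, no finite window preserves the original guarantee for all network sizes.

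These results are worst-case and asymptotic. We have not optimized the constants, and our separation of $W=2$ from $W=1$ takes effect only for very large $n$. We leave open the constants in the exponent of Theorem 3, and whether the threshold of Theorem 14 has a sharp leading constant.
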